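# Undecidability of Optimal Immediate Depletion in Stochastic Harvesting with Quadratic Density-dependent Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alvarez, Lungu and Øksendal gave explicit conditions under which it is optimal to "chatter" all harvested populations down to zero at once. In their examples each price depends on a single density. We show that no algorithmic criterion exists when prices may depend on several densities. For one fixed family of positive, decreasing, quadratic prices on a unit cube, it is undecidable whether immediate chattering is optimal from a given rational initial state. This holds for all Lipschitz dynamics that vanish at the origin, have nondegenerate noise inside the cube, and have total growth rate below the discount rate.

Under the same assumptions, quadratic prices can make high-precision evaluation of the value function PSPACE-hard. They can also make immediate chattering optimal although no optimal chattering path is computable.

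## 1 Introduction

The first decision facing the owner of a renewable resource is whether to keep it at all. Growth speaks for waiting and discounting for depletion. If the unit price rises as the stock becomes scarce, depletion is best carried out by many small harvests in rapid succession. With several populations on the same market, the order of these harvests also matters, since removing one species changes the prices of the others. We ask how far the explicit theory of such problems can be extended when these cross-price effects are present.

Chattering was identified for a single population in [A]. In [ALØ] it is combined with the interacting populations of [LØ2], and a verification theorem is proved for prices that are nonincreasing in all densities. For prices proportional to $x_i^{-1/2}$, immediate chattering down to $0$ is shown there to be optimal if $\mu_i^2\le2\rho\sigma_i^2$ (Brownian populations) or $\mu\le2\rho+\sigma^2/4$ (a logistic population). Later work treats regime switching [SSZ], numerical approximation for interacting species [HTPY], and the valuation of a multi-dimensional jump by optimization over monotone paths [DH].

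In this paper we show that no criterion that an algorithm can check covers the prices allowed in [ALØ], even the quadratic ones. In Section 2 we construct, for any recursively enumerable set $A$, a model and rational states $x^{(k)}$ on a line segment such that immediate chattering fails to be optimal from $x^{(k)}$ exactly when $k\in A$ (Theorem 2.1). The same prices work for all dynamics satisfying (2.2) below, however weak the noise and however large the discount rate. Section 3 gives examples with infinitely many changes of target species, with no computable optimal path (Theorem 3.3), and with a PSPACE-hard value function (Theorem 3.5). Section 4 treats gradient and affine prices. The number of populations in the theorems is fixed but large. The results do not exclude numerical approximation at a fixed accuracy.

Machine simulation is a standard source of undecidability for continuous systems. The closest results we know concern fluid Skorokhod problems [GK], constant-rate systems with obstacles [KKSTT] and continuous vector addition systems [B]. As in [KKSTT], control is passed from one group of variables to the next. As in [AM], infinitely many steps fit into a finite length. Those systems are noise-free, and their rules are imposed exactly. A harvester, by contrast, may break the rules at a merely quadratic cost, and we must compare two suprema, neither of which is explicit. We arrange that a halting machine creates a tie between two optimal depletion paths, which makes it profitable to observe the noise before choosing. The reason is the one that prevents exercise of an American option on the maximum of two equally priced assets [BD]. We know of no earlier undecidability result for singular control of a nondegenerate diffusion.

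## 2 The main result

We use the model of [ALØ] with survival set $U=(0,1)^n$. We write $|\cdot|$ for the $\ell^1$ norm, $x\circ y$ for the coordinatewise product, $\mathbf 1=(1,\dots,1)$ and $H(x)=x_1+\dots+x_n$.

A harvesting strategy $\gamma$ is an adapted, right-continuous, coordinatewise nondecreasing process with $\gamma(0^-)=0$. The densities satisfy
$$dX(t)=b(X(t))\,dt+\sigma(X(t))\,dB(t)-d\gamma(t),\qquad X(0^-)=x\in U,\tag{2.1}$$
where $B$ is an $n$-dimensional Brownian motion. Let $\rho$ be the discount rate. We assume throughout that
$$\begin{gathered}b,\sigma\text{ are Lipschitz on }\bar U,\quad b(0)=0,\quad\sigma(0)=0,\\ \sigma(x)\text{ is invertible and }\textstyle\sum_i b_i(x)\le\mu H(x)\text{ for }x\in U,\text{ where }0\le\mu<\rho.\end{gathered}\tag{2.2}$$
For example, one may take independent logistic populations as in [LØ1], with $b_i=\mu x_i(1-x_i)$ and $\sigma=\operatorname{diag}(\sigma_ix_i(1-x_i))$, $\sigma_i\neq0$.

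The prices $\pi_i$ are nonnegative Lipschitz functions on $\bar U$, nonincreasing in each variable. With $T$ the exit time from $U$, put
$$J^{(\gamma)}(x)=\mathbb E\int_{[0,T)}e^{-\rho t}\pi(X(t^-))\cdot d\gamma(t),\qquad\Phi(x)=\sup_\gamma J^{(\gamma)}(x).$$
Let $L=b\cdot\nabla+\frac12\operatorname{tr}(\sigma\sigma^TD^2)-\rho$. From [ALØ] we use only Theorem 2.1 a), applied to $e^{-\rho t}F(x)$:
$$F\in C^2(U),\quad F\ge0,\quad\partial_iF\ge\pi_i\text{ for all }i,\quad LF\le0\qquad\Longrightarrow\qquad\Phi\le F.\tag{2.3}$$

A *depletion path* from $x$ is a Lipschitz curve $y:[0,1]\to\mathbb R^n$ from $x$ to $0$ with nonincreasing coordinates. Its parameter orders the harvests and is not physical time. In the spirit of [DH], define
$$Y(y)=\sum_i\int_0^1\pi_i(y)\,|\dot y_i|\,dt,\qquad\Pi(x)=\max_yY(y).$$
The maximum exists by the Arzelà–Ascoli theorem and weak convergence of derivatives, since we may parametrize so that $H(y(t))=(1-t)H(x)$.

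Lemma 2.2 below shows that $\Pi$ is the best yield obtainable in vanishing time. We therefore say that *immediate chattering is optimal from $x$* if $\Phi(x)=\Pi(x)$. Finally, put
$$\varphi(x)=2nH(x)-\tfrac12H(x)^2.$$

**Theorem 2.1.** *Let $A\subset\{1,2,\dots\}$ be recursively enumerable. There exist*

- *an integer $n$ and quadratic polynomials $\pi_1,\dots,\pi_n$ with rational coefficients, positive and strictly decreasing in each variable on $\bar U$, and*
- *rational vectors $\bar x,\xi$ with $\bar x+t\xi\in U$ for $0\le t\le1$,*

*such that the following holds for all $b,\sigma,\rho$ satisfying (2.2). Put $x^{(k)}=\bar x+\xi/k$ for $k=1,2,\dots$.*

**a)** *If $k\notin A$, then $\Pi(x^{(k)})=\Phi(x^{(k)})=\varphi(x^{(k)})$.*

**b)** *If $k\in A$, then $\Pi(x^{(k)})<\Phi(x^{(k)})<\varphi(x^{(k)})$.*

**c)** *If $0<t\le1$ and $1/t$ is not an integer, then $\Phi(\bar x+t\xi)<\varphi(\bar x+t\xi)$.*

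The proof uses four lemmas. The first two reduce the stochastic problem to questions about depletion paths. The last two show that good paths must carry out a computation.

### Chattering and waiting

Every depletion path from $x\in U$ has the form $x\circ\zeta$, where $\zeta$ is a depletion path from $\mathbf 1$. Put $f_\zeta(x)=Y(x\circ\zeta)$.

**Lemma 2.2.** **a)** *As $\eta\downarrow0$, the supremum of $J^{(\gamma)}(x)$ over strategies that are constant after time $\eta$ tends to $\Pi(x)$. In particular $\Pi\le\Phi$.*

**b)** *Suppose that the prices are polynomials, that $f_\zeta(x)=f_{\zeta'}(x)=\Pi(x)$, and that $\nabla f_\zeta(x)\ne\nabla f_{\zeta'}(x)$. Then $\Phi(x)>\Pi(x)$.*

*Proof.* **a)** Let $\zeta^\theta=\theta\mathbf 1+(1-\theta)\zeta$ with $0<\theta<1$. At the times $j\eta/N$, $j=1,\dots,N$, harvest so as to multiply $X_i$ by $\zeta_i^\theta(j/N)/\zeta_i^\theta((j-1)/N)$. As $\eta\to0$, bounded convergence shows that the expected yield tends to a Riemann sum along $x\circ\zeta^\theta$. Letting $N\to\infty$ and then $\theta\to0$ gives $f_\zeta(x)$.

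Conversely, let $\gamma$ be constant after $\eta$. Write $X=x-\gamma+Z$ and $Z^*=\sup_{t\le\eta\wedge T}|Z(t)|$, so that $\mathbb EZ^*=O(\sqrt\eta)$ uniformly in $\gamma$. Put $y=(x-\gamma)^+$. For $t\le\eta$ with $t<T$,
$$|X-y|\le Z^*,\qquad\gamma=(x-y)+(\gamma-x)^+,\qquad|(\gamma-x)^+|\le Z^*.$$
The yield is thus at most $\int\pi(y(t^-))\cdot(-dy)+CZ^*$. Fill in the jumps of $y$ by segments and add a final segment to $0$. This does not decrease the integral, because the prices are nonincreasing and nonnegative. Hence $J^{(\gamma)}(x)\le\Pi(x)+O(\sqrt\eta)$.

**b)** Write $f=f_\zeta$ and $\tilde f=f_{\zeta'}$. Do nothing until time $t$, and then apply the strategies of a) along the better of the two paths. With $X$ unharvested, this gives
$$\Phi(x)\ge e^{-\rho t}\,\mathbb E\Big[\big(\tfrac12(f+\tilde f)+\tfrac12|f-\tilde f|\big)(X(t));\ t<T\Big].$$
Doob's inequality gives $P(T\le t)=O(t)$. By Itô's formula, $f(X(t\wedge T))$ and $\tilde f(X(t\wedge T))$ have expectation $\Pi(x)+O(t)$.

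Moreover, $t^{-1/2}(f-\tilde f)(X(t\wedge T))$ converges in law to $\nabla(f-\tilde f)(x)\cdot\sigma(x)B(1)$, a nondegenerate Gaussian variable. By Fatou's lemma, $\Phi(x)\ge\Pi(x)+c\sqrt t-Ct$ for small $t$, with $c>0$. ∎

All our examples have prices
$$\pi_i(x)=2n-H(x)-\varepsilon g_i(x)=\partial_i\varphi(x)-\varepsilon g_i(x),\tag{2.4}$$
where the $g_i$ are nonnegative quadratic forms with rational coefficients. Here $\varepsilon>0$ is any rational number with $\varepsilon g_i\le\frac12$ and $\varepsilon|\partial_jg_i|\le\frac12$ on $\bar U$. Such prices are positive and strictly decreasing in each variable. Define the *loss* of a path, and the least loss from $x$, by
$$\Lambda(y)=\sum_i\int_0^1g_i(y)\,|\dot y_i|\,dt,\qquad\ell(x)=\min_y\Lambda(y).$$
Then $Y(y)=\varphi(x)-\varepsilon\Lambda(y)$.

**Lemma 2.3.** *There is $c>0$, depending on the prices and on $b,\sigma,\rho$, such that*
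$$\varphi-\varepsilon\ell=\Pi\le\Phi\le\varphi-c\,\ell^2\quad\text{on }U.$$

*Proof.* Only the last inequality remains. The function $\varphi$ is concave, $\varphi\ge H$, and $b\cdot\nabla\varphi\le\mu H(2n-H)\le\mu\varphi$. Hence $L\varphi\le-(\rho-\mu)H$.

On the positive orthant, $\ell$ is the infimum of the cubic forms $x\mapsto\Lambda(x\circ\zeta)$, whose coefficients are uniformly bounded. So $\ell$ is Lipschitz on bounded sets. Considering paths that begin by harvesting population $i$ gives $\partial_i\ell\le g_i$ a.e.

Let $\chi$ be a smooth probability density with compact support in $U$. For $0<r\le1$ put $\ell_r(x)=\int\ell(x+rv)\chi(v)\,dv$. On $\bar U$ we have, with $C$ independent of $r$,
$$|\ell_r-\ell|\le Cr,\quad|\nabla\ell_r|\le C,\quad|D^2\ell_r|\le C/r,\quad\partial_i\ell_r\le g_i+Cr.$$
Set $\psi=\ell_r-\ell_r(0)-CrH$. Since $\psi,b,\sigma$ vanish at $0$, there is $C'\ge\sup_U\ell$, independent of $r$, with
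$$\partial_i\psi\le g_i,\qquad\psi\ge\ell-C'r,\qquad|\psi|+|L\psi|\le C'H/r.$$
Choose $0<c_0\le\varepsilon$ with $c_0C'\le\min(1,\rho-\mu)$. Then (2.3) applies to $F=\varphi-c_0r\psi$, so
$$\Phi\le\varphi-c_0r(\ell-C'r).$$
Take $r=\ell(x)/(2C')$, or let $r\to0$ if $\ell(x)=0$. ∎

### Prices that encode a program

Write vectors in $\mathbb R^d$ as $z=(z^0,z^+,z^-,z^1,\dots,z^{d-3})$. From now on $\pm$ are coordinate labels, and these two coordinates will be used only to create the tie. A matrix is *elementary* if it is the identity, or if it changes a single coordinate $z^j$, $1\le j\le d-3$, into $z^j+z^0$, $z^j-z^0$ or $-z^j$. Inverses of elementary matrices are elementary. A product of $k$ elementary matrices has $\ell^1$ operator norm at most $k+1$.

A *program* is a finite directed graph $(Q,\mathcal E)$ with an initial vertex $q_0$. It has no loops, and any two vertices are joined by at most one edge, counting both directions. Each edge carries a matrix $M_e$, which is $1$ or $\frac12$ times an elementary matrix. Thus
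$$\tfrac14|z|\le|M_ez|\le2|z|.$$
The program is *contracting* if all these factors are $\frac12$.

A *run* from $z_0\ge0$ is a finite or infinite directed walk with edges $e_j=(q_{j-1},q_j)$, $j\geq1$, along which all the vectors $z_j=M_{e_j}z_{j-1}$ are nonnegative. In a contracting program,
$$\sum_j|z_j|\le\sum_j(j+1)2^{-j}|z_0|\le4|z_0|.\tag{2.5}$$

A counter machine becomes a program as follows. Take one vertex for each instruction, and let $z^j/z^0$ represent counter $j$.

- An increment is an edge $z^j\mapsto z^j+z^0$.
- The instruction "if counter $j$ is zero go to one instruction, otherwise decrement it and go to another" gives two edges, $z^j\mapsto-z^j$ and $z^j\mapsto z^j-z^0$ respectively.

For nonnegative integer counters, exactly one of the last two edges keeps $z\ge0$. To remove loops and multiple edges, replace each edge by three consecutive edges, the last two carrying the identity. Factors $\frac12$ do not affect the counters, so runs describe exactly the computation of the machine.

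Given a program, we take $n=d(|\mathcal E|+2|Q|)$ populations. They form blocks $u_e\in\mathbb R^d$ for $e\in\mathcal E$, and $v_q,w_q\in\mathbb R^d$ for $q\in Q$. The *register* of a vertex $q$ is the linear function
$$m_q(x)=v_q-w_q+\sum_{e\text{ leaving }q}u_e-\sum_{e\text{ entering }q}M_eu_e.$$
If $e=(q,q')$, harvesting a vector $h\ge0$ from $u_e$ subtracts $h$ from $m_q$ and adds $M_eh$ to $m_{q'}$. With $\|\cdot\|$ the Euclidean norm, define
$$g_i^0=\begin{cases}d\sum_{p\notin e}\|m_p\|^2&\text{if population }i\text{ belongs to }u_e,\\[2pt] d\sum_{p\in Q}\|m_p\|^2&\text{if it belongs to some }v_q\text{ or }w_q.\end{cases}\tag{2.6}$$
Here $p\notin e$ means that $p$ is not an endpoint of $e$. Note that $g_i^0\ge|m_p|^2$ for each register in its sum.

Let $\beta=1/(8|\mathcal E|)$. For $|z|\le\beta$, define the state $x[z]$ by $u_e=\beta\mathbf 1$ and $w_q=\frac12\mathbf 1$, with $v_q$ chosen so that $m_{q_0}=z$ and all other registers vanish. Each coordinate of $v_q$ is within $2\beta|\mathcal E|+\beta\le\frac38$ of $\frac12$. So $x[z]\in U$, and $z\mapsto x[z]$ is affine with rational coefficients.

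In the next two lemmas we assume only that $g_i\ge g_i^0$. We write $m_q(t)$ and $u_e(t)$ for values along a depletion path, and put
$$K_0=48|\mathcal E|+2,\qquad K=2K_0+30.$$

**Lemma 2.4.** *Let $\delta>0$ and $\Lambda(y)\le\delta^3$. Suppose that $z=m_q(t_0)$ satisfies $z^0\ge K\delta$, and that $|m_p(t_0)|\le3\delta$ for $p\ne q$. Let $t_1$ be the first time after $t_0$ at which $|m_q|=\delta$. Then there is an edge $e=(q,q')$ such that, with $h(t)=u_e(t_0)-u_e(t)\ge0$:*

(i) *the total harvest outside $u_e$ during $[t_0,t_1]$ is at most $K\delta$;*

(ii) *$|m_q(t)-z+h(t)|\le K\delta$ on $[t_0,t_1]$, and $|h(t_1)-z|\le K\delta$;*

(iii) *$|m_{q'}(t_1)-M_ez|\le K\delta$, and $|m_p(t_1)|\le3\delta$ for $p\ne q'$.*

*Proof.* The time $t_1$ exists because all registers vanish at the end of the path. Call the harvest of population $i$ at time $t$ *irregular* if some register in the sum defining $g_i^0$ has $|m_p(t)|\ge\delta$, and *regular* otherwise. Irregular harvest costs at least $\delta^2$ per unit, so its total amount is at most $\delta$. It changes any register by at most $2\delta$.

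On $[t_0,t_1]$ we have $|m_q|\ge\delta$, so all regular harvest comes from edges incident to $q$. Let $f$ be such an edge, $p$ its other endpoint, and $h_f(t)=u_f(t_0)-u_f(t)$. No other edge incident to $q$ affects $m_p$. Hence
$$|m_p(t)|\ge\tfrac14|h_f(t)|-5\delta.$$
The function $|h_f|$ is nondecreasing. Once it reaches $24\delta$, we therefore have $|m_p|\ge\delta$ until $t_1$, and all harvest outside $u_f$ is irregular.

Some $|h_f|$ does reach $24\delta$. Otherwise the total harvest on $[t_0,t_1]$ is at most $K_0\delta/2$, which gives $|z|\le(K_0+1)\delta<K\delta$. Let $e$ be an edge that reaches $24\delta$ first, at time $t'$. The harvest outside $u_e$ on $[t_0,t_1]$ is then at most $K_0\delta/2$. This proves (i), and shows that this harvest changes $m_q$ by at most $K_0\delta$.

If $e$ entered $q$, its contribution to $m_q^0$ would be nonnegative. Then $m_q^0(t_1)\ge(K-K_0)\delta>\delta$, which is false. So $e=(q,q')$, and the two bounds in (ii) hold with $K_0\delta$ and $(K_0+1)\delta$. Since $|m_{q'}(t_1)-M_eh(t_1)|\le5\delta$, the first bound in (iii) holds with $(2K_0+7)\delta$.

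Finally, $|h(t_1)|-|h(t')|\ge(K-K_0-25)\delta>\delta$. So some harvest from $u_e$ in $[t',t_1]$ is regular. At that moment $|m_p|<\delta$ for all $p\notin e$. From then until $t_1$ only irregular harvest affects these registers, so $|m_p(t_1)|\le3\delta$. Also $|m_q(t_1)|=\delta$. ∎

**Lemma 2.5.** *Let $z_0\ge0$, $z_0^0>0$ and $|z_0|\le\beta$, and consider depletion paths from $x[z_0]$.*

**a)** *Given an infinite run with $\sum_j|z_j|\le\beta$, harvest $z_{j-1}$ from $u_{e_j}$ for $j=1,2,\dots$, and then follow a straight line to $0$. This is a depletion path, and its loss with respect to the forms $g_i^0$ is zero.*

**b)** *If $\Lambda(y)=0$, there are an infinite run and times $0=t_0<t_1<\cdots$ such that on $[t_{j-1},t_j]$ the path takes exactly $z_{j-1}$ from $u_{e_j}$ and nothing else.*

**c)** *Let $N\ge0$ and $0<\theta\le z_0^0$. Suppose that whenever a run of length $j-1<N$ is prolonged by an arbitrary outgoing edge, the resulting vector $z_j$ has $z_j^0\ge\theta$ and no coordinate in $(-\theta,0)$. Put $R=5$ if the program is contracting and $R=(N+1)^2$ otherwise. If $0<KR\delta<\theta$ and $\Lambda(y)\le\delta^3$, there are a run of length $N$ and a time $t_N$ with*
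$$|m_{q_N}(t_N)-z_N|\le K(R-1)\delta,\qquad|m_p(t_N)|\le3\delta\quad(p\ne q_N).$$

*Proof.* **a)** Each population in $u_e$ starts at $\beta$, so none becomes negative. During step $j$, only the registers at the endpoints of $e_j$ are nonzero. Since $z_j\to0$, all registers vanish at the limit point. By linearity they vanish on the final segment.

**b)** Apply Lemma 2.4 at $t_0=0$, with $\delta\downarrow0$ along a sequence for which the edge $e$ is constant. The times given by the lemma increase to the first zero $t_1$ of $m_{q_0}$. By (i) and (ii), the harvest up to $t_1$ is exactly $z_0$, taken from $u_e$. At $t_1$ one register equals $M_ez_0$ and the others vanish, so the argument can be repeated. Each $z_j$ is nonnegative because it is a harvest.

**c)** We apply Lemma 2.4 repeatedly. Suppose that $j\le N$ applications have produced a walk $e_1,\dots,e_j$ and times $t_1,\dots,t_j$, with $z_0,\dots,z_{j-1}\ge0$. By (iii), each step adds an error of norm at most $K\delta$, which is then multiplied by the later matrices. Thus
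$$|m_{q_j}(t_j)-z_j|\le K\delta\sum_{k<j}(k+1)\lambda^k\le K(R-1)\delta,$$
where $\lambda=\frac12$ in the contracting case and $\lambda=1$ otherwise.

Since $z_j^0\ge\theta>KR\delta$, Lemma 2.4 applies again at $t_j$. By (ii), every coordinate of $m_{q_j}(t_j)$ is at least $-K\delta$. So every coordinate of $z_j$ is at least $-KR\delta>-\theta$, and therefore $z_j\ge0$. This completes the induction. ∎

### Proof of Theorem 2.1

*The model.* Every recursively enumerable set is the set of inputs on which some counter machine halts [M]. Choose such a machine for $A$, with a single halting instruction $q_*$. We may assume that it begins with a loop that moves the input from counter 1 to counter 2, one unit at a time.

Form the corresponding contracting program. Add two vertices $q_\pm$, two edges $e_\pm=(q_*,q_\pm)$, and a new directed triangle. Add edges from $q_+$ and from $q_-$ to the same vertex of the triangle. All new edges carry $\frac12I$.

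Let $\kappa=(50K)^{-3}$. For the two populations $u_{e_+}^+$ and $u_{e_-}^-$ put, respectively,
$$g_i=g_i^0+\kappa(m_{q_*}^+)^2\qquad\text{and}\qquad g_i=g_i^0+\kappa(m_{q_*}^-)^2.\tag{2.7}$$
For all other populations put $g_i=g_i^0$. Define the prices by (2.4), and define $\bar x,\xi$ by
$$\bar x+t\xi=x[z_0],\qquad z_0=\tfrac\beta{16}(t,t,t,1,0,\dots,0).$$
The input is then $z_0^1/z_0^0=1/t$. By (2.5), every run satisfies $\sum_j|z_j|\le\beta$.

**a)** If $k\notin A$, the run is infinite and never visits $q_*$. The extra terms in (2.7) vanish along the path of Lemma 2.5 a). Hence $\ell(x^{(k)})=0$, and Lemma 2.3 gives the claim.

**c)** If $1/t$ is not an integer, no run can leave the initial loop, and the decrement in that loop can be used only finitely often. So there is no infinite run. Lemma 2.5 b) gives $\ell(\bar x+t\xi)>0$, and Lemma 2.3 applies.

**b)** Let $k\in A$ and $x=x^{(k)}$. The run reaches $q_*$ after some number $N$ of edges, and it is the only run of that length. Put
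$$s=z_N^0=z_N^+=z_N^-,\qquad\delta=s/(50K).$$
Continue the run through $e_+$ and around the triangle. The path of Lemma 2.5 a) then has loss $\kappa\int_0^s(s-h)^2\,dh=\delta^3/3$. So an optimal path $y$ from $x$ satisfies
$$\Lambda(y)\le\delta^3/3.\tag{2.8}$$

Let $S$ be the permutation of the populations that exchanges the superscripts $+$ and $-$, and also exchanges blocks according to the graph symmetry $q_+\leftrightarrow q_-$. It fixes $x$ and preserves losses. Hence $Sy$ is also optimal. We show that $y$ and $Sy$ respond differently to a change of the initial state.

First we locate the loss of $y$. Along any walk of length $j\le N$ we have $z_j^0\ge s$, and all coordinates of $z_j$ are integer multiples of $z_j^0$. So Lemma 2.5 c) applies with $\theta=s$ and $R=5$. It gives a time $t_N$ at which $|m_{q_*}-z_N|\le4K\delta$ and all other registers have norm at most $3\delta$.

Apply Lemma 2.4 once more, and call the resulting interval $[t_N,t_{N+1}]$. The edge obtained is $e_+$ or $e_-$. Replacing $y$ by $Sy$ if necessary, we may assume that it is $e_+$. With $s'=s-5K\delta=0.9s$, part (ii) gives
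$$m_{q_*}^+(t)\ge s'-h^+(t)\ \text{ on }[t_N,t_{N+1}],\qquad h^+(t_{N+1})\ge s'.$$
Let $\Lambda_+$ be the contribution to $\Lambda(y)$ of the extra term $\kappa(m_{q_*}^+)^2$ in (2.7). Using (2.8), we obtain
$$\Lambda_+\ge\kappa\int_0^{s'}(s'-h)^2\,dh=0.729\,\frac{\delta^3}3>\frac12\Lambda(y).\tag{2.9}$$
In particular $\ell(x)>0$, so $\Phi(x)<\varphi(x)$ by Lemma 2.3.

Now let $D_\tau$ multiply all populations with superscript $+$ by $1+\tau$, and all those with superscript $-$ by $1-\tau$. It multiplies each $m_q^\pm$ by $1\pm\tau$ and leaves the other register coordinates unchanged.

The loss $\Lambda(y)$ is a sum of nonnegative terms, each a constant times $\int(m_p^j)^2|\dot y_i|\,dt$. Under $D_\tau$ each term is multiplied by $(1+\tau)^a(1-\tau)^{a'}$, where $a,a'\ge0$ and $a+a'\le3$. The term $\Lambda_+$ is multiplied by $(1+\tau)^3$. By (2.9),
$$\frac d{d\tau}\Lambda(D_\tau y)\Big|_{\tau=0}\ge3\Lambda_+-3\big(\Lambda(y)-\Lambda_+\big)>0.$$
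Write $y=x\circ\zeta$, so that $Sy=x\circ S\zeta$. Since $D_\tau S=SD_{-\tau}$,
$$f_\zeta(D_\tau x)-f_{S\zeta}(D_\tau x)=-\varepsilon\big(\Lambda(D_\tau y)-\Lambda(D_{-\tau}y)\big).$$
This has nonzero derivative at $\tau=0$. Thus $\nabla f_\zeta(x)\ne\nabla f_{S\zeta}(x)$, and Lemma 2.2 b) gives $\Phi(x)>\Pi(x)$. ∎

**Corollary 2.6.** *Let $n$ and $\pi$ be given by Theorem 2.1 for a nonrecursive set $A$, and fix any $b,\sigma,\rho$ satisfying (2.2).*

**a)** *No algorithm decides, given a rational $x\in U$, whether immediate chattering is optimal from $x$.*

**b)** *Fix any rational $x^*\in U$. No algorithm decides, given prices of the form (2.4), whether immediate chattering is optimal from $x^*$.*

**c)** *For the prices $\pi$, the function $\Phi$ is not definable in any o-minimal expansion of the real field.*

*Proof.* Part a) is immediate. For b), choose the vector $a$ with $a\circ x^*=x^{(k)}$, and put $\tilde g_i(x)=a_ig_i(a\circ x)$. These forms and a suitable $\varepsilon$ can be computed from $k$, and $\tilde\Lambda(y)=\Lambda(a\circ y)$. If $k\notin A$, the least loss from $x^*$ is zero. If $k\in A$, the paths $\zeta$ and $S\zeta$ give a tie at $x^*$ with different gradients. Lemmas 2.3 and 2.2 b) apply as before.

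For c), Theorem 2.1 gives
$$\{t\in(0,1]:\Phi(\bar x+t\xi)=\varphi(\bar x+t\xi)\}=\{1/k:k\notin A\}.$$
This set is infinite and discrete. In an o-minimal structure, every definable subset of $\mathbb R$ is a finite union of points and intervals. ∎

**Remark.** The real field with the exponential function and all restricted analytic functions is o-minimal [DM]. Hence $\Phi$ has no description by finitely many formulas and case distinctions built from algebraic operations, exponentials, logarithms and analytic functions on compact boxes.

## 3 Examples

In this section the prices have the form (2.4), and the dynamics are arbitrary subject to (2.2). The first example shows the geometric shrinking behind our construction with only three populations.

**Example 3.1.** Let $n=3$ and
$$g_1=(x_3-\tfrac12x_2)^2,\qquad g_2=(x_1-\tfrac12x_3)^2,\qquad g_3=(x_2-\tfrac12x_1)^2.$$
Start from $x=(r,r/2,r/4)$ with $0<r<1$. Lowering $x_1$ to $r/8$ costs nothing. The new state is a cyclic permutation of $x/2$, so we can continue with populations $2,3,1,2,\dots$. Thus $\ell(x)=0$, and immediate chattering is optimal by Lemma 2.3.

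This is the only optimal path, up to parametrization. Indeed, let $\Lambda(y)=0$, and let $t_1$ be the first zero of $y_1-y_3/2$. Until then $g_2>0$, so $y_2=r/2$. Put $h_1=r-y_1$ and $h_3=r/4-y_3$. On $[0,t_1]$ we have $g_1=h_3^2$ and $g_3=h_1^2/4$, so $h_3\dot h_1=h_1\dot h_3=0$ a.e. Hence $h_1h_3\equiv0$ there. Since $h_1(t_1)>0$, only population 1 has been harvested, and $y(t_1)=(r/8,r/2,r/4)$. The argument now repeats.

The optimal chattering therefore changes its target species infinitely often, in the manner of Fuller's example [F].

**Example 3.2.** There is an infinite, decidable, prefix-closed set $W$ of binary words with no computable infinite branch [K]. Consider a counter machine that stores a word, initially empty. It appends a freely chosen bit and tests whether the new word is in $W$. If so it repeats, and otherwise it stops. The free choice is a vertex with two outgoing edges that leave the counters unchanged.

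Take the corresponding contracting program and $g_i=g_i^0$. Let $x=x[z_0]$, where $z_0$ is rational, encodes the initial counters, and satisfies $z_0^0>0$ and $|z_0|\le\beta/4$. By König's lemma there is an infinite run. So $\ell(x)=0$, and every optimal path $y$ follows an infinite run as in Lemma 2.5 b).

Suppose that $y$ is computable, meaning that an algorithm approximates $y(t)$ to any prescribed accuracy at rational $t$. Once $e_1,\dots,e_{j-1}$ are known, so is the rational number
$$H(y(t_j))=H(x)-\sum_{i<j}|z_i|.$$
By monotonicity, $|y(t)-y(t_j)|=|H(y(t))-H(y(t_j))|$. A search over rational $t$ therefore approximates $y(t_j)$ to any accuracy. Exactly one register is nonzero at $y(t_j)$, and finding it determines $e_j$. We could thus compute an infinite branch of $W$, a contradiction.

Together with Lemma 2.3, this proves the following.

**Theorem 3.3.** *There are prices of the form (2.4) and a rational $x\in U$ such that, under (2.2), immediate chattering is optimal from $x$ and has the rational value $\varphi(x)$, but no optimal depletion path from $x$ is computable.*

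**Example 3.4.** Let $A$ be a PSPACE-complete set of positive integers written in binary. By storing the two halves of a Turing tape as integers, one obtains a deterministic counter machine that decides $A$ with counters bounded by $2^{\operatorname{poly}(\log k)}$ on input $k$ (see [FMR]). It cannot repeat a configuration, so its running time has a bound of the same form.

Form its program with all factors equal to $1$. Give the rejecting vertex no outgoing edge. Join the accepting vertex to a new directed triangle, with $\frac12I$ on the four new edges. Take $g_i=g_i^0$.

From $k$ we can compute in polynomial time an integer $N=2^{\operatorname{poly}(\log k)}$ with the following property. For any $s>0$, the run from $z_0=s(1,0,0,k,0,\dots,0)$ accepts or rejects after fewer than $N$ edges, with $|z_j|\le Ns$ throughout. Put
$$s=\frac\beta{2N^2},\qquad\delta=\frac s{2K(N+1)^2},\qquad x=x[z_0].$$

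If $k\in A$, the run is infinite and $\sum_j|z_j|\le(N+1)Ns\le\beta$. Lemmas 2.5 a) and 2.3 give $\Phi(x)=\varphi(x)$.

If $k\notin A$, there is no run of length $N$. No run reaches the accepting vertex, so Lemma 2.5 c) applies with $\theta=s$. It gives $\ell(x)>\delta^3$, and by Lemma 2.3,
$$\Phi(x)\le\varphi(x)-c\delta^6\le\varphi(x)-c'N^{-24},$$
where $c'>0$ is independent of $k$. Polynomially many binary digits of accuracy therefore distinguish the two cases. We have proved:

**Theorem 3.5.** *There are fixed prices of the form (2.4) such that, for any fixed $b,\sigma,\rho$ satisfying (2.2), the following problem is PSPACE-hard: given a rational $x\in U$ in binary and an integer $p$ in unary, approximate $\Phi(x)$ within $2^{-p}$.*

## 4 Discussion on Two Special Cases

Suppose first that $\pi=\nabla F$, where $F\in C^2(\bar U)$ is concave and $F(0)=0$. This includes nonincreasing $C^1$ prices $\pi_i(x_i)$, as in Section 4 of [ALØ]. Every depletion path from $x$ then yields $F(x)$. If $b_i(x)\le\mu x_i$ for all $i$, concavity gives
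$$LF\le\mu\,x\cdot\nabla F-\rho F\le(\mu-\rho)F\le0.$$
By (2.3), immediate chattering is optimal from every state. The prices (2.4) with $\varepsilon=0$ are of this kind, while Theorem 2.1 holds for every small rational $\varepsilon>0$. An arbitrarily small quadratic perturbation thus turns a question whose answer is always yes into an undecidable one.

Suppose next that the prices are affine, $\pi_i(x)=p_i-\sum_ja_{ij}x_j$, with no symmetry assumed. Given a depletion path $y$ from $x$, take independent random variables $\tau_i$ with $P(\tau_i>t)=y_i(t)/x_i$. They are a.s. distinct, and
$$\int_0^1y_j\,|\dot y_i|\,dt=x_ix_j\,P(\tau_i<\tau_j),\qquad i\ne j.$$
So $Y(y)$ is an average of the yields of the $n!$ paths that exhaust the populations one after another. Consequently
$$\Pi(x)=\sum_i\Big(p_ix_i-\tfrac12a_{ii}x_i^2\Big)-\min_\prec\sum_{i\prec j}a_{ij}x_ix_j,$$
where the minimum is over the linear orders of $\{1,\dots,n\}$.

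For affine prices with rational data, $\Pi(x)$ can therefore be calculated exactly, and some computable optimal path changes species only $n-1$ times. Hence degree two is the least possible in Example 3.1 and Theorem 3.3. It is also the least degree for which comparing $\Pi(x)$ with a given rational number can be undecidable. We do not know whether the equality $\Phi(x)=\Pi(x)$ is decidable for all affine prices.

## References

[A] Alvarez, L.H.R. *Singular stochastic control in the presence of a state-dependent yield structure*, 2000, Stochastic Process. Appl., vol. 86, 323–343.

[ALØ] Alvarez, L.H.R., Lungu, E. and Øksendal, B. *Optimal multi-dimensional stochastic harvesting with density-dependent prices*, 2014, arXiv:1406.7668.

[AM] Asarin, E. and Maler, O. *Achilles and the tortoise climbing up the arithmetical hierarchy*, 1998, J. Comput. System Sci., vol. 57, 389–398.

[B] Balasubramanian, A.R. *Decidability and complexity of decision problems for affine continuous VASS*, 2024, arXiv:2405.11085.

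[BD] Broadie, M. and Detemple, J. *The valuation of American options on multiple assets*, 1997, Math. Finance, vol. 7, 241–286.

[DH] Denkert, R. and Horst, U. *Extended mean-field games with multi-dimensional singular controls and non-linear jump impact*, 2024, arXiv:2402.09317.

[DM] van den Dries, L. and Miller, C. *On the real exponential field with restricted analytic functions*, 1994, Israel J. Math., vol. 85, 19–56.

[F] Fuller, A.T. *Relay control systems optimized for various performance criteria*, 1960, Proc. First IFAC Congress, Moscow.

[FMR] Fischer, P.C., Meyer, A.R. and Rosenberg, A.L. *Counter machines and counter languages*, 1968, Math. Systems Theory, vol. 2, 265–283.

[GK] Gamarnik, D. and Katz, D. *Stability of Skorokhod problem is undecidable*, 2010, arXiv:1007.1694.

[HTPY] Hening, A., Tran, K.Q., Phan, T.T. and Yin, G. *Harvesting of interacting stochastic populations*, 2018, arXiv:1810.05609.

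[K] Kleene, S.C. *Recursive functions and intuitionistic mathematics*, 1952, Proc. International Congress of Mathematicians 1950, vol. 1, 679–685.

[KKSTT] Krishna, S.N., Kumar, A., Somenzi, F., Touri, B. and Trivedi, A. *The reach-avoid problem for constant-rate multi-mode systems*, 2017, arXiv:1707.04151.

[LØ1] Lungu, E.M. and Øksendal, B. *Optimal harvesting from a population in a stochastic crowded environment*, 1997, Math. Biosci., vol. 145, 47–75.

[LØ2] Lungu, E.M. and Øksendal, B. *Optimal harvesting from interacting populations in a stochastic environment*, 2001, Bernoulli, vol. 7, 527–539.

[M] Minsky, M. *Computation: Finite and Infinite Machines*, 1967, Prentice-Hall.

[SSZ] Song, Q., Stockbridge, R.H. and Zhu, C. *On optimal harvesting problems in random environments*, 2010, arXiv:1004.4250.
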